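# SHARP NONASYMPTOTIC VARIANCE BOUNDS FOR IMPORTANCE SAMPLING AND STRATIFICATION WITH SMOOTH PATH-DEPENDENT PAYOFFS

Claude

*Autonomous unpublished manuscript*

This paper bounds the variance that remains when a Gaussian simulation is run under its best change of drift. Glasserman, Heidelberger, and Shahabuddin (1999) characterized when their drift attains the optimal exponential rate as the noise vanishes. We give sharp bounds that hold at every noise level and in every dimension, assuming that the log-payoff has a Lipschitz gradient and Hessian eigenvalues bounded above by a constant less than $1/2$. The minimal relative second moment then equals that of a quadratic log-payoff whose matrix is a generalized mean of the Hessians. If no eigenvalue is below $-1/\sqrt2$, its worst case over noise levels and linear tilts is exactly the essential supremum of $\det(I-H)/\det(I-2H)^{1/2}$ over the Hessians $H$, and the constant $-1/\sqrt2$ cannot be lowered. Among the payoffs of the original theorem whose domain is the closure of its interior, our assumption is necessary and sufficient for relative error bounded uniformly over noise levels and tilts. With optimal allocation and stratum-dependent drifts, the assumption is needed only orthogonally to the stratification directions, and $k$ directions can remove up to $2k$ eigenvalues of a quadratic log-payoff.

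KEY WORDS: Monte Carlo methods, variance reduction, bounded relative error, Gaussian extremizers

## 1. INTRODUCTION

This paper studies *importance sampling* by a change of drift, alone and combined with *stratified sampling*. The usual justification of the method is asymptotic and concerns an exponential rate. For smooth payoffs we replace that rate by bounds with best possible constants, valid for the problem that is actually simulated.

Let $Z$ be a standard normal vector in $\mathbf R^n$, and write the payoff as $e^{F(Z)}$, with $F=-\infty$ off a closed set $D$. Glasserman, Heidelberger, and Shahabuddin (1999), henceforth GHS, embed the price in the family

$$\alpha(\epsilon)=E[e^{F_\epsilon(Z)}],\qquad F_\epsilon(z)=F(\sqrt\epsilon z)/\epsilon .$$

Let $\mu$ maximize $\psi(z)=F(z)-\frac12|z|^2$. Their Theorem 2.1 assumes that $F$ is continuous on $D$ and at most $c_1+c_2|z|^2$ with $c_2<1/4$. It states that the drift $\mu/\sqrt\epsilon$ gives second moment $\alpha(\epsilon)^2e^{o(1/\epsilon)}$ if and only if

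$$\psi(\mu)\ge\psi(z)+\tfrac14|z-\mu|^2\quad\text{for all }z\in D. \tag{1.1}$$

Their Proposition 3.1 obtains (1.1) from concavity of $F(z)-\frac14|z|^2$ on a convex domain. Neither result bounds the variance at $\epsilon=1$. For guidance there, GHS turn to quadratic $F$ with Hessian $A\prec\frac12I$. In that case the smallest ratio of second moment to squared price is

$$r(A)=\frac{\det(I-A)}{\det(I-2A)^{1/2}}. \tag{1.2}$$

Call $F$ *regular* if it is finite, has a Lipschitz gradient, and has Hessian $H(z)\preceq\kappa I$ almost everywhere for some $\kappa\in[0,\frac12)$. Theorem 2.1 below shows that, for every regular $F$ and every $\epsilon$, formula (1.2) is exact when $A$ is a suitable mean of the Hessians. If also $H\succeq-I/\sqrt2$, it follows that

$$\min_{\text{drifts}}\frac{\text{second moment}}{\alpha(\epsilon)^2}\le\operatorname*{ess\,sup}_z\,r(H(z))\qquad\text{for all }\epsilon>0. \tag{1.3}$$

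The eigenvectors of $H(z)$ may vary freely with $z$. The bound is the exact worst case over $\epsilon$ and over linear terms added to $F$, and it can fail if the eigenvalues go below $-1/\sqrt2$. Regularity is a stronger assumption than (1.1), but Theorem 2.2 shows that it is forced if the relative error is to stay bounded uniformly over those linear terms. Stratification removes the assumption along the stratified directions. There the payoff may be discontinuous, and (1.1) may fail.

As an illustration, let the payoff be a power $\bar S^p$ of an arithmetic average of Black–Scholes prices with volatility $\sigma$ and maturity $T$. If $0<p\sigma^2T<2$, then (1.3) bounds the relative variance by $r(p\sigma^2T/4)-1$, for any number of averaging dates. With $p=2$, $\sigma=0.30$, and $T=1$, this is less than $0.0012$.

The GHS theorem has been extended to continuous time by Guasoni and Robertson (2008), and its criterion to general large deviations settings by Guyader and Touchette (2020). Dupuis and Wang (2004) use state-dependent changes of measure. These results concern exponential rates. Under smoothness conditions, Vanden-Eijnden and Weare (2012) and Goodman, Lin, and Morzfeld (2016) construct other samplers whose relative error vanishes in the small-noise limit. For rare events with smooth boundaries, Li et al. (2026) find sharp small-noise asymptotics, and Wang, Katsevich, and Tong (2026) prove nonasymptotic bounds that hold on an event of high probability and grow polynomially with the dimension. Their samplers and indicator payoffs are outside our setting.

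The closest mathematical work concerns Gaussian extremizers. When the Hessian is confined between two fixed matrices, our upper bound belongs to the family of centered inverse Brascamp–Lieb inequalities that Nakamura and Tsuji (2024, 2025) treat by self-convolution, and we claim no novelty for that case. Dimension-free bounds with larger constants follow from the logarithmic Sobolev inequality, as in Bobkov and Götze (1999). Neither gives (1.3). Our proof is a maximum principle that draws on two earlier ideas. One is the use of an inverse covariance matrix as a control in the stochastic localization of Eldan (2013). The other is the pairing of the Cramér–Rao and Brascamp–Lieb inequalities in Chewi and Pooladian (2023).

Section 2 proves the bounds and their converse. Section 3 discusses the optimal drift and shows that $\mu$ can be a poor substitute for it in high dimensions. Section 4 treats stratification, Section 5 gives examples, and Section 6 records limitations. Two constructions are deferred to an Appendix.

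## 2. IMPORTANCE SAMPLING

### 2.1. Preliminaries

Write $\phi$ for the standard normal density and $\alpha=E[e^{F(Z)}]$. The estimator with drift $m$ has second moment

$$M(m)=e^{|m|^2/2}E[e^{2F(Z)-m'Z}].$$

Set $R(F,m)=M(m)/\alpha^2$ and $R^*(F)=\min_mR(F,m)$. The minimum is attained under the GHS growth condition, because $\log M$ is finite and strongly convex. If $F^x(z)=F(x+z)-x'z-\frac12|x|^2$, a change of variables gives

$$\alpha=E[e^{F^x(Z)}],\qquad M(x+d)=e^{|d|^2/2}E[e^{2F^x(Z)-d'Z}]. \tag{2.1}$$

For a symmetric matrix $A$, let $\|A\|^2$ be the sum of its squared eigenvalues. Put $r(A)=\infty$ unless $A\prec\frac12I$. When it is finite, $\log r(A)=\operatorname{tr}g(A)$, where

$$g(\lambda)=\tfrac12\log\Big(1+\frac{\lambda^2}{1-2\lambda}\Big),\qquad g''(\lambda)=\frac{1-2\lambda^2}{(1-\lambda)^2(1-2\lambda)^2}. \tag{2.2}$$

Thus $g$ decreases to $g(0)=0$ and then increases, and it is convex on $[-1/\sqrt2,\frac12)$.

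DEFINITION 2.1. A nonempty compact set $\mathcal A$ of symmetric matrices, all $\prec\frac12I$, is *stable* if it contains every symmetric $A\prec I$ that satisfies

$$E[X]\preceq A,\qquad (I-A)^{-1}\preceq E[(I-X)^{-1}] \tag{2.3}$$

for some random matrix $X$ with values in $\mathcal A$. We write $\mathcal F(\mathcal A)$ for the functions with Lipschitz gradient whose Hessian lies in $\mathcal A$ almost everywhere.

Condition (2.3) places $I-A$ between the harmonic and arithmetic means of $I-X$. The matrix $A=E[X]$ satisfies it, so stable sets are convex.

LEMMA 2.1. (i) *If $A_0\preceq A_1\prec\frac12I$, the interval $[A_0,A_1]$ is stable. If $0\preceq C\prec\frac12I$, the maximum of $r$ over $[-C,C]$ is $r(C)$.*

(ii) *Let $L\ge0$ and $\kappa\in[0,\frac12)$. Let $f$ be continuous, convex, and nonincreasing on $[-L,\kappa]$, and put $g_+(\lambda)=g(\max(\lambda,0))$. Then the set*

$$\{A\in[-LI,\kappa I]:\operatorname{tr}f(A)+\operatorname{tr}g_+(A)\le c\}$$

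*is stable if it is nonempty.*

*Proof.* Inversion reverses the matrix order, so intervals are stable. Let $A\in[-C,C]$ have eigenvalues $a_i$ and orthonormal eigenvectors $e_i$. Then $g(a_i)\le g(|a_i|)\le g(e_i'Ce_i)\le e_i'g(C)e_i$, the last step by convexity. Summing proves (i).

For (ii), write $g_+(\lambda)=h(1/(1-\lambda))$, where $h(v)=0$ for $v\le1$ and $h(v)=-\frac12\log(v(2-v))$ for $1\le v<2$. The function $h$ is convex and nondecreasing. A trace function inherits convexity and monotonicity from its scalar function. Hence (2.3) implies

$$\operatorname{tr}f(A)\le\operatorname{tr}f(E[X])\le E[\operatorname{tr}f(X)],$$

$$\operatorname{tr}g_+(A)\le\operatorname{tr}h\big(E[(I-X)^{-1}]\big)\le E[\operatorname{tr}g_+(X)].$$

Adding these and using (i) completes the proof. □

Nonempty intersections of stable sets are stable. Every regular $F$ therefore belongs to $\mathcal F(\mathcal A)$ for a smallest stable set $\mathcal A$, whose elements we regard as the means of its Hessians.

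### 2.2. Centered Tilts

We use two classical covariance inequalities. Suppose $w$ has a Lipschitz gradient, $\nabla^2w\succeq cI$ for some $c>0$, and $Y$ has density proportional to $e^{-w}$. Then

$$\big(E[\nabla^2w(Y)]\big)^{-1}\preceq\operatorname{Cov}[Y]\preceq E\big[(\nabla^2w(Y))^{-1}\big]. \tag{2.4}$$

The first is the Cramér–Rao inequality, and the second is due to Brascamp and Lieb (1976). Their usual statements for $C^2$ functions extend to this setting by mollification and dominated convergence.

For regular $F$ and $q\in\{1,2\}$, define

$$\Lambda_q(F)=\min_{\ell\in\mathbf R^n}\frac1q\log E[e^{q(F(Z)-\ell'Z)}],\qquad \Gamma(F)=2\Lambda_2(F)-2\Lambda_1(F).$$

The minimizing $\ell$ is the unique vector for which the probability density $\nu_q\propto e^{q(F(z)-\ell'z)}\phi(z)$ has mean zero. Let $\Sigma_q$ be the covariance matrix of $\nu_q$, and set

$$H_q=(I-\Sigma_q^{-1})/q .$$

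Adding an affine function to $F$ leaves $\Gamma$ unchanged. If $F$ is quadratic with Hessian $A$, then $\Gamma(F)=\log r(A)$.

LEMMA 2.2. *Let $\mathcal A$ be stable and $F\in\mathcal F(\mathcal A)$.*

(i) *There are $x_0,x_1$ with $\Gamma(F(x_0+\cdot))\le\log R^*(F)\le\Gamma(F(x_1+\cdot))$.*

(ii) *The map $x\mapsto\Gamma(F(x+\cdot))$ is smooth, and its Hessian at $0$ is $2(H_2-H_1)$.*

(iii) *$H_1\in\mathcal A$.*

(iv) *If $F^{[\tau]}(z)=F(\sqrt{1-\tau}\,z)+\frac\tau2z'H_1z$, then*

$$\frac{d}{d\tau}\Gamma(F^{[\tau]})\Big|_{\tau=0^+}=\operatorname{tr}[(H_1-H_2)\Sigma_2].$$

*Proof.* (i) The functions $F^x$ and $F(x+\cdot)$ have the same $\Gamma$. Let $x_1$ minimize $M$. Differentiating (2.1) in $d$ gives $E[Ze^{2F^{x_1}(Z)}]=0$, so $\log M(x_1)=2\Lambda_2(F^{x_1})$. Since $\Lambda_1(F^{x_1})\le\log\alpha$, the upper bound follows.

Next let $x_0$ be the mean of the density $e^F\phi/\alpha$. Then $E[Ze^{F^{x_0}(Z)}]=0$, so $\Lambda_1(F^{x_0})=\log\alpha$. By (2.1), $\log M(x_0+d)\ge2\Lambda_2(F^{x_0})$ for all $d$. This gives the lower bound.

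(ii) Let $K_q(\theta)=\log E[e^{qF(Z)+\theta'Z}]$. Its Hessian is a covariance matrix, which by (2.4) lies between two positive multiples of $I$. Its Legendre transform $K_q^*$ is therefore smooth, with $\nabla^2K_q^*(0)=\Sigma_q^{-1}$. Shifting the variable of integration and putting $\theta=x-q\ell$ gives

$$q\Lambda_q(F(x+\cdot))=\min_\theta\{K_q(\theta)-\theta'x\}+\tfrac12|x|^2=\tfrac12|x|^2-K_q^*(x).$$

So $\Lambda_q(F(x+\cdot))$ has Hessian $H_q$ at $x=0$.

(iii) Apply (2.4) to $Y\sim\nu_1$. Since $\Sigma_1=(I-H_1)^{-1}$, the result is (2.3) with $A=H_1$ and $X=H(Y)$.

(iv) The gradient of $F$ grows at most linearly, and the integrands have Gaussian tails, uniformly for small $\tau$ and bounded $\ell$. We may thus differentiate under the expectation. The minimizer $\ell$ is unique, so it may be held fixed. With $Y\sim\nu_q$,

$$\frac d{d\tau}\Lambda_q(F^{[\tau]})\Big|_{\tau=0^+}=\tfrac12E[Y'H_1Y-Y'\nabla F(Y)].$$

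Integration by parts and $E[Y]=0$ give

$$E[Y'\nabla F(Y)]=(\operatorname{tr}\Sigma_q-n)/q=\operatorname{tr}[H_q\Sigma_q].$$

The derivative is therefore $\frac12\operatorname{tr}[(H_1-H_q)\Sigma_q]$, which vanishes for $q=1$. □

### 2.3. Bounds at Every Noise Level

We can now state the main result.

THEOREM 2.1. *Let $F$ be regular, with $H\preceq\kappa I$ almost everywhere and $0\le\kappa<\frac12$. Let $\epsilon>0$.*

(i) *If $\mathcal A$ is stable and $F\in\mathcal F(\mathcal A)$, then $R^*(F_\epsilon)=r(A)$ for some $A\in\mathcal A$.*

(ii) *$\log R^*(F_\epsilon)\le\operatorname{ess\,sup}_z\|H(z)\|^2/(2-4\kappa)$.*

(iii) *If $H\succeq-I/\sqrt2$ almost everywhere, then $R^*(F_\epsilon)\le\operatorname{ess\,sup}_z r(H(z))$.*

*Proof.* The main step is to show that

$$\min_{\mathcal A}\log r\le\Gamma(F)\le\max_{\mathcal A}\log r\qquad\text{for all }F\in\mathcal F(\mathcal A). \tag{2.5}$$

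It suffices to treat the set $\mathcal F_0$ of $F\in\mathcal F(\mathcal A)$ with $F(0)=0$ and $\nabla F(0)=0$. Because $\mathcal A$ is compact and convex, a function lies in $\mathcal F(\mathcal A)$ exactly when all its mollifications have Hessians in $\mathcal A$. This condition passes to locally uniform limits, so $\mathcal F_0$ is compact by the Arzelà–Ascoli theorem.

Every member of $\mathcal F_0$ lies between $-\frac L2|z|^2$ and $\frac{\kappa_0}2|z|^2$, for constants $L$ and $\kappa_0<\frac12$ that depend only on $\mathcal A$. The minimizers $\ell$ are therefore uniformly bounded, and $\Gamma$ is continuous on $\mathcal F_0$ by dominated convergence.

For $F\in\mathcal F_0$, $B\in\mathcal A$, and $s\in[0,1]$, define

$$F_{s,B}(z)=F(\sqrt s\,z)+\tfrac12(1-s)z'Bz .$$

Its Hessian is $sH(\sqrt sz)+(1-s)B$, so $F_{s,B}\in\mathcal F_0$. Fix a sign $\varsigma=\pm1$ and $\delta>0$. Choose $(F,B,s)$ to maximize

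$$J(F,B,s)=\varsigma\,\Gamma(F_{s,B})-\delta s$$

over the compact set $\mathcal F_0\times\mathcal A\times[0,1]$. We claim that $s=0$.

Suppose instead that $s>0$. Put $\Phi=F_{s,B}$, and let $H_1,H_2,\Sigma_2$ be the matrices associated with $\Phi$. For each $x$, the translate $\Phi(x+\cdot)$ differs by an affine function from $\hat F_{s,B}$, where $\hat F\in\mathcal F_0$ is $F(\sqrt sx+\cdot)$ less its affine part at the origin. Hence $\varsigma\Gamma(\Phi(x+\cdot))$ is largest at $x=0$. By Lemma 2.2(ii),

$$\varsigma(H_1-H_2)\succeq0. \tag{2.6}$$

For $0<\tau<1$ we have $\Phi^{[\tau]}=F_{s_\tau,B_\tau}$, where

$$s_\tau=(1-\tau)s,\qquad B_\tau=\frac{(1-\tau)(1-s)B+\tau H_1}{1-s_\tau}.$$

The matrix $B_\tau$ is a convex combination of $B$ and $H_1$, so it lies in $\mathcal A$ by Lemma 2.2(iii). By Lemma 2.2(iv) and (2.6),

$$J(F,B_\tau,s_\tau)-J(F,B,s)=\tau\big\{\varsigma\operatorname{tr}[(H_1-H_2)\Sigma_2]+\delta s\big\}+o(\tau)\ge\tau\delta s+o(\tau).$$

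This contradicts maximality and proves the claim.

At $s=0$ the function $F_{s,B}$ is quadratic. Comparing with $s=1$ gives $\varsigma\Gamma(F)-\delta\le\max_{\mathcal A}\varsigma\log r$ for every $F\in\mathcal F_0$. Letting $\delta\downarrow0$ for each sign proves (2.5).

The Hessian of $F_\epsilon$ is $H(\sqrt\epsilon z)$, so $F_\epsilon$ and its translates belong to $\mathcal F(\mathcal A)$. Lemma 2.2(i) and (2.5) place $R^*(F_\epsilon)$ between the minimum and maximum of $r$ on $\mathcal A$. Since $\mathcal A$ is connected, (i) follows.

For (ii) and (iii), apply (i) to the set in Lemma 2.1(ii), with $c$ the essential supremum of $\operatorname{tr}f(H)+\operatorname{tr}g_+(H)$. For (ii), take $f(\lambda)=\frac12\min(\lambda,0)^2$ and note from (2.2) that $g\le f+g_+\le\lambda^2/(2-4\kappa)$. For (iii), take $L=1/\sqrt2$ and $f(\lambda)=g(\min(\lambda,0))$, so that $f+g_+=g$. □

Changing the drift of the underlying model multiplies the payoff by the exponential of an affine function. It is natural to ask for an error bound that survives all such changes. The next theorem characterizes this property and identifies the worst case.

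We return to the hypotheses of GHS. Let $F:\mathbf R^n\to[-\infty,\infty)$ be continuous, finite somewhere on $D$, and at most $c_1+c_2|z|^2$ on $D$, with $c_2<1/4$. We require $D$ to be the closure of its interior, which ensures the lower bound in the Laplace principle. Redefine $F$ to be $-\infty$ off $D$. For $b\in\mathbf R^n$, let $\alpha(\epsilon,b)$ and $R^*(\epsilon,b)$ be the price and the minimal relative second moment for $F(z)+b'z$ at noise level $\epsilon$. Let $\mu_b$ maximize $\psi(z)+b'z$.

THEOREM 2.2. *Under these hypotheses the following are equivalent.*

(a) *$\liminf_{\epsilon\to0}\sup_bR^*(\epsilon,b)<\infty$.*

(b) *$D=\mathbf R^n$ and $F$ is regular.*

(c) *The estimators with drift $\mu_b/\sqrt\epsilon$ have relative second moment bounded over all $\epsilon>0$ and all $b$.*

*If these hold and $H\succeq-I/\sqrt2$ almost everywhere, then*

$$\sup_{\epsilon>0}\sup_bR^*(\epsilon,b)=\lim_{\epsilon\to0}\sup_bR^*(\epsilon,b)=\operatorname*{ess\,sup}_z\,r(H(z)). \tag{2.7}$$

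*Proof.* Clearly (c) implies (a). Assume (b), with $-LI\preceq H\preceq\kappa I$. Since $\nabla F(\mu_b)+b=\mu_b$, the logarithm of the estimator in (c) is a constant plus a function of $Z$ lying between $-\frac L2|Z|^2$ and $\frac\kappa2|Z|^2$. Its relative second moment is thus at most $(1+L)^n(1-2\kappa)^{-n/2}$. So (b) implies (c).

Assume (a), and let $V$ exceed the lower limit. We work along a sequence $\epsilon\to0$ on which $\sup_bR^*(\epsilon,b)\le V$. Let $Y$ have density proportional to $e^{F_\epsilon(y)+b'y/\sqrt\epsilon}\phi(y)$, and let $m$ be the optimal drift. Then $Y-m$ has density $f\phi$ with $E[f(Z)^2]\le V$. For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$|v'(E[Y]-m)|\le\sqrt V,\qquad E[(v'(Y-m))^2]\le\sqrt{3V}.$$

It also shows that $v'Y$ falls in any given interval of length $1/(2V)$ with probability at most $\frac12$. Hence

$$cI\preceq\operatorname{Cov}[Y]\preceq CI,\qquad c=1/(32V^2),\quad C=\sqrt{3V}.$$

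This covariance is the Hessian of $b\mapsto\epsilon\log\alpha(\epsilon,b)$. By the Laplace principle (GHS, Lemma 2.2), that function converges pointwise to

$$K(b)=\max_z\{b'z-w(z)\},\qquad w=-\psi .$$

Thus $K(b)-\frac c2|b|^2$ and $\frac C2|b|^2-K(b)$ are convex. It follows that $K$ is differentiable and $\nabla K$ is a bijection of $\mathbf R^n$. The maximizer $\mu_b$ is a subgradient of $K$ at $b$, so $\mu_b=\nabla K(b)$ and $w(\mu_b)=K^*(\mu_b)$. Every point equals some $\mu_b$, so $w=K^*$. In particular $w$ is finite, has a Lipschitz gradient, and satisfies $\nabla^2w\succeq I/C$.

Let $z_0$ be a point at which $\nabla w$ is differentiable, and take $b=\nabla w(z_0)$. The density of $Y-z_0/\sqrt\epsilon$ is proportional to

$$\exp\big\{-[w(z_0+\sqrt\epsilon y)-w(z_0)-\sqrt\epsilon\,b'y]/\epsilon\big\}\le e^{-|y|^2/(2C)}.$$

By dominated convergence, this density tends pointwise to the $N(0,(I-H(z_0))^{-1})$ density $\pi$, and its mean tends to zero. The vectors $m-z_0/\sqrt\epsilon$ are therefore bounded, and they converge to some $d$ along a subsequence. Fatou's lemma and the evenness of $\pi$ give

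$$V\ge\int\frac{\pi(y)^2}{\phi(y-d)}\,dy\ge\int\frac{\pi(y)^2}{\phi(y)}\,dy=r(H(z_0)).$$

Each eigenvalue contributes a factor of at least one to $r$, so the eigenvalues of $H$ are bounded away from $\frac12$ from below. This proves (b). It also shows that $\operatorname{ess\,sup}r(H)$ is at most the lower limit in (a). Theorem 2.1(iii), applied to $F(z)+b'z$, now yields (2.7). □

Equation (2.7) says that small noise is the worst case. The restriction on the Hessian might appear to be an artifact of the proof, but its threshold is exact.

PROPOSITION 2.1. *For every $\lambda<-1/\sqrt2$ and $\eta>0$ there is a smooth regular $F$ on $\mathbf R^2$, with all Hessian eigenvalues in $(\lambda-\eta,\lambda+\eta)$, for which $R^*(F)>\sup_zr(H(z))$.*

*Proof.* See the Appendix.

The bounds also pass to continuous time. Let $Z=(Z_1,Z_2,\dots)$ be the coordinates of a Wiener path in an orthonormal basis of the Cameron–Martin space, and define $M(m)$ as before for $m\in\ell^2$.

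COROLLARY 2.1. *Suppose $F(Z)$ and $e^{F(Z)}$ are integrable. Suppose that for each $n$ the function $E[F(Z)\mid Z_1,\dots,Z_n]$ belongs to $\mathcal F(\mathcal A_n)$, where $\mathcal A_n$ is stable and $r\le V$ on $\mathcal A_n$. Then $R(F,m)\le V$ for some $m\in\ell^2$.*

*Proof.* Call the conditional expectation $F^{(n)}$, and let $m_n$ be its optimal drift. Jensen's inequality gives $E[e^{F^{(n)}}]\le\alpha$, so Theorem 2.1 implies

$$e^{|m_n|^2/2}E[e^{2F^{(n)}-m_n'Z}]\le V\alpha^2 .$$

Another application of Jensen's inequality gives $|m_n|^2\le2\log(V\alpha^2)-4E[F]$. Along a subsequence, $m_n$ converges weakly to some $m$. Then $2F^{(n)}-m_n'Z$ converges weakly in $L^1$ to $2F-m'Z$. The map $\xi\mapsto E[e^\xi]$ is convex and, by Fatou's lemma, lower semicontinuous on $L^1$. It is therefore weakly lower semicontinuous, as is the norm on $\ell^2$. Hence $M(m)\le V\alpha^2$. □

## 3. COMPUTING THE OPTIMAL DRIFT

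Theorem 2.1 concerns the drift $m^*$ that minimizes $M$. Arouna (2004) and Jourdain and Lelong (2009) compute this drift by simulation, using the convexity of $M$. For regular payoffs, the conditioning of the minimization does not depend on $n$ or $\epsilon$.

PROPOSITION 3.1. *If $F$ is regular with constant $\kappa$, then $I\preceq\nabla^2\log M\preceq\frac{2-2\kappa}{1-2\kappa}I$. Consequently,*

$$R(F,m)\le R^*(F)\exp\Big\{\frac{1-\kappa}{1-2\kappa}|m-m^*|^2\Big\}.$$

*Proof.* We have $\log M(m)=\frac12|m|^2+K_2(-m)$, and (2.4) gives $0\preceq\nabla^2K_2\preceq I/(1-2\kappa)$. Now expand around $m^*$. □

In a fixed dimension, Theorem 2.2 shows that the GHS drift $\mu$ also has bounded relative error. The dimension-free bounds do not extend to it.

PROPOSITION 3.2. *There are regular functions $F$ on $\mathbf R^{n+1}$, $n\ge1$, that satisfy (1.1) and for which $R^*(F_\epsilon)<1.034$ for all $\epsilon$, whereas $R(F,\mu)\ge e^{c\sqrt n}$ for some $c>0$ and all large $n$.*

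*Proof.* See the Appendix.

## 4. OPTIMAL STRATIFICATION

### 4.1. Preliminaries on Stratification

Let $U$ be an $n\times k$ matrix with orthonormal columns, $k<n$, and complete it to an orthogonal matrix $(U\ Q)$. In this section $F:\mathbf R^n\to[-\infty,\infty)$ need only be measurable, with $0<\alpha<\infty$. For $x\in\mathbf R^k$, call $y\mapsto F(Ux+Qy)$ the *slice* at $x$, and let $\alpha_x$ be its price.

A design consists of a density $\omega$ on $\mathbf R^k$, positive wherever $\alpha_x>0$, and a measurable drift $m(x)$. Draw $X$ from $\omega$, and then draw $Y$ from $N(m(X),I)$. The estimator

$$\hat\alpha=e^{F(UX+QY)}\,e^{-m(X)'Y+|m(X)|^2/2}\,\phi(X)/\omega(X)$$

is unbiased. Now stratify $X$, allocating replications in proportion to probability under $\omega$. If $\hat\alpha$ has finite variance, then as the strata are refined the variance per replication tends to $E[\operatorname{Var}[\hat\alpha\mid X]]$; see Lemma 4.1 of GHS and its extension in Arandjelovic and Cheridito (2026). Define

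$$v(U)=\inf_{\omega,m}E[\operatorname{Var}[\hat\alpha\mid X]]/\alpha^2 .$$

The GHS design has $\omega$ a shifted normal density and $m$ constant. Optimizing $\omega$ is the classical optimal allocation, studied for Gaussian strata by Étoré et al. (2011).

THEOREM 4.1. *Let $\mathcal A$ be a stable set of $(n-k)\times(n-k)$ matrices. Suppose almost every slice is either identically $-\infty$ or in $\mathcal F(\mathcal A)$. Then $v(U)=r(A)-1$ for some $A\in\mathcal A$. Moreover, there is a design with*

$$\operatorname{Var}[\hat\alpha]\le\alpha^2\big(\max_{\mathcal A}r-1\big),$$

*so this bound holds for any number of strata. The same conclusions hold for $F_\epsilon$ whenever $\alpha(\epsilon)<\infty$.*

*Proof.* Let $m(x)$ be the optimal drift of the slice, and let $R_x$ be its relative second moment. This drift is the unique minimizer of a function measurable in $x$ and continuous in $m$, so it is measurable. It is the best choice for every $\omega$. Integrating over $\{\alpha_x>0\}$,

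$$E[\operatorname{Var}[\hat\alpha\mid X]]=\int\frac{\phi(x)^2\alpha_x^2(R_x-1)}{\omega(x)}\,dx\ge\Big(\int\phi(x)\alpha_x\sqrt{R_x-1}\,dx\Big)^2 .$$

Taking $\omega\propto\phi(x)\alpha_x\sqrt{R_x-1+\delta}$ and letting $\delta\downarrow0$ approaches equality. So $\sqrt{v(U)}$ is an average of the numbers $\sqrt{R_x-1}$. By Theorem 2.1, each $R_x$ lies in the interval $r(\mathcal A)$, which proves the first claim.

If $\omega=\phi(x)\alpha_x/\alpha$, then $E[\hat\alpha\mid X]=\alpha$ and $\operatorname{Var}[\hat\alpha]=\alpha^2E[R_X-1]$. Proportional stratification cannot increase this variance. Finally, the slices of $F_\epsilon$ satisfy the same hypothesis as those of $F$. □

### 4.2. Optimal Directions

For quadratic $F$, GHS stratify along eigenvectors. By their Proposition 4.1, using a set $S$ of $k$ eigenvectors leaves relative variance

$$\prod_{j\in S}r(\lambda_j)\Big(\prod_{j\notin S}r(\lambda_j)-1\Big).$$

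Optimal allocation removes the first product. If the drift may also depend on the stratum, eigenvectors need no longer be optimal: one direction can cancel a positive and a negative eigenvalue together.

THEOREM 4.2. *Let $F(z)=b'z+\frac12z'Az$, where $A$ has eigenvalues $1>\lambda_1\ge\dots\ge\lambda_n$. The minimum of $v(U)$ over all choices of $k$ orthonormal directions is*

$$\prod_{j>k,\ \lambda_j>0}r(\lambda_j)\prod_{j\le n-k,\ \lambda_j<0}r(\lambda_j)\;-\;1 .$$

*In particular, it is finite if and only if $\lambda_{k+1}<\frac12$.*

*Proof.* Every slice is quadratic with Hessian $Q'AQ$, so $v(U)=r(Q'AQ)-1$. The eigenvalues $\beta_1\ge\dots\ge\beta_{n-k}$ of $Q'AQ$ interlace those of $A$, meaning that $\lambda_i\ge\beta_i\ge\lambda_{i+k}$. If $\lambda_{i+k}>0$, then $r(\beta_i)\ge r(\lambda_{i+k})$. If $\lambda_i<0$, then $r(\beta_i)\ge r(\lambda_i)$. These cases exclude each other, and the remaining factors are at least one. This gives the lower bound.

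Attainment is a simple case of the converse to interlacing of Fan and Pall (1957). Let $e_j$ be orthonormal eigenvectors. For each $i\le k$ with $\lambda_i>0>\lambda_{n+1-i}$, stratify along

$$\sqrt{\lambda_i}\,e_i+\sqrt{-\lambda_{n+1-i}}\,e_{n+1-i}.$$

The quadratic form of $A$ vanishes on the orthogonal direction in the plane of these two eigenvectors. If only one of the two strict inequalities holds, use the corresponding eigenvector. If neither holds, the form already vanishes on the remaining subspace, and any further direction will do. The nonzero eigenvalues of $Q'AQ$ are then exactly those in the stated product. □

COROLLARY 4.1. *Let $F_0$ have a Lipschitz gradient and Hessian in $[-C,C]$ almost everywhere, where $C$ has eigenvalues $c_1\ge\dots\ge c_n\ge0$ and $c_{k+1}<\frac12$. Let $U$ consist of the first $k$ eigenvectors of $C$. Then every measurable payoff $G(U'z)e^{F_0(z)}$ with $G\ge0$ satisfies*

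$$v(U)\le\prod_{j>k}r(c_j)-1$$

*at each noise level where its price is positive and finite. If $c_1<1$, no choice of $k$ directions improves this bound for $G=1$ and $F_0(z)=\frac12z'Cz$.*

*Proof.* Apply Theorem 4.1 to the interval $[-Q'CQ,Q'CQ]$ and use Lemma 2.1(i). The last claim follows from Theorem 4.2. □

## 5. EXAMPLES

### 5.1. Powers of an Arithmetic Average

In the Black–Scholes model with dates $0=t_0<\dots<t_n$, $n\ge2$, write $\log S_{t_i}=d_i+a_i'z$. The $j$th coordinate of $a_i$ is $\sigma\sqrt{t_j-t_{j-1}}$ for $j\le i$ and zero otherwise. Let $F=p\log\bar S$, where $\bar S$ is the average of the $S_{t_i}$, and suppose that

$$\tau=p\sigma^2(t_n-t_1)/4\in[-1/\sqrt2,\tfrac12).$$

The Hessian is $p$ times the covariance matrix of the vectors $a_i$ under weights proportional to $S_{t_i}$. Its eigenvalues all have the sign of $p$, and its eigenvectors change with $z$. If $P_j$ is the total weight of the dates $i\ge j$, then

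$$\operatorname{tr}H=p\sigma^2\sum_{j=2}^n(t_j-t_{j-1})P_j(1-P_j),$$

which lies between $0$ and $\tau$. Since $g$ is convex on this range and $g(0)=0$, we have $\operatorname{tr}g(H)\le g(\operatorname{tr}H)\le g(\tau)$. Equality is approached as the weights concentrate equally on the first and last dates. By Theorem 2.2, the worst relative variance over all noise levels and tilts is exactly $r(\tau)-1$.

### 5.2. Stochastic Discounting with Discrete Barriers

Let $W$ be a Wiener process simulated with $n=kN$ steps of length $\Delta=T/n$, where $N\ge2$. Consider a payoff of the form

$$G(W_{T/k},W_{2T/k},\dots,W_T)\exp\Big(\Delta\sum_{i=1}^nf_i(W_{i\Delta})\Big),\qquad |f_i''|\le a,$$

with positive finite price. The factor $G\ge0$ may contain barriers and digital features. Condition (1.1) can fail even when $G=1$. For instance, if $f_i=a\log\cosh$ and $aT^2>3$, then $\psi$ is even and is not maximized at zero, so its maximizer is not unique.

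Stratify on the $k$ arguments of $G$. The remaining randomness consists of $k$ independent discrete Brownian bridges. The Hessian of each slice lies in an interval $[-C,C]$, where $C$ has the eigenvalues

$$\frac{a\Delta^2}{4\sin^2(j\pi/2N)}\le\frac{aT^2}{4k^2j^2},\qquad j=1,\dots,N-1,$$

each repeated $k$ times. If $k\ge T\sqrt a$, these are at most $\frac14$, and $g(\lambda)\le\lambda^2$ on $[0,\frac14]$. Theorem 4.1 and Lemma 2.1(i) give

$$v(U)\le\exp\Big(\frac{a^2T^4}{14k^3}\Big)-1 .$$

The bound does not depend on $G$, the number of steps, or the noise level.

## 6. CONCLUDING REMARKS

For regular payoffs, the quadratic formula that GHS use as an approximation is exact at a mean Hessian. It is also a sharp pointwise bound when no eigenvalue is below $-1/\sqrt2$.

The results have limits. Kinks and zeros of the payoff are allowed only in the stratified coordinates, so the arithmetic Asian call with positive strike is not covered. The optimal allocation and the stratum-dependent drifts must in general be estimated, and we have not analyzed that cost. We do not know whether the convex hull of the Hessians can replace the stable set in Theorem 2.1(i), nor the exact worst case for general payoffs with eigenvalues below $-1/\sqrt2$.

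## APPENDIX

*Proof of Proposition 2.1.* Write $g'$ and $g''$ for the derivatives of $g$ at $\lambda$. Both are negative. Identify $\mathbf R^2$ with the complex plane, fix an even integer $k\ge4$ to be chosen later, and set

$$u(y)=\operatorname{Re}y^k,\qquad v(y)=-\frac{k^2g''}{4g'}|y|^{2k-2}.$$

In this proof $\Delta$ denotes the Laplacian. We have $\Delta u=0$ and $\|\nabla^2u\|^2=2k^2(k-1)^2|y|^{2k-4}$, so

$$g'\Delta v+\tfrac12g''\|\nabla^2u\|^2=0. \tag{A.1}$$

Let $\chi$ be smooth and radial, equal to one for $|y|\le2$ and to zero for $|y|\ge3$. Let $\zeta$ be smooth, radial, and convex, with bounded Hessian. Choose it to vanish for $|y|\le1$ and to satisfy $\Delta\zeta\ge1+|\Delta(\chi u)|$ for $|y|\ge2$. For small $\theta>0$, put

$$\Phi(y)=\tfrac12\lambda|y|^2+\theta(\chi u+\zeta)(y)+\theta^2(\chi v)(y).$$

Then $\nabla^2\Phi=\lambda I+N$ with $\|N\|=O(\theta)$ uniformly in $y$, and

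$$\log r(\lambda I+N)-2g(\lambda)=g'\operatorname{tr}N+\tfrac12g''\|N\|^2+O(\theta^3).$$

For $|y|\ge2$, the right side is at most $g'\theta+O(\theta^2)<0$. For $|y|\le2$, equation (A.1) reduces it to

$$g'\theta\Delta\zeta+O(\theta^2\|\nabla^2\zeta\|)+O(\theta^3).$$

Convexity gives $\|\nabla^2\zeta\|\le\Delta\zeta$, so the first two terms have a nonpositive sum for small $\theta$. Thus

$$\sup_y\log r(\nabla^2\Phi(y))\le2g(\lambda)+O(\theta^3). \tag{A.2}$$

Now let $\delta\downarrow0$, and take $\rho=\log(1/\delta)$, $\theta=\delta\rho^{k-2}$, and $F(z)=\rho^2\Phi(z/\rho)$. The Hessians of $F$ are those of $\Phi$, and the error in (A.2) is $o(\delta^2)$. Since $F$ is even, its optimal drift is zero.

The function $\Xi(z)=F(z)-\frac12\lambda|z|^2$ equals $\delta u+\delta^2v$ for $|z|\le\rho$, and it is $O(\theta|z|^2)$ everywhere. For $q=1,2$, let $E_q$ denote expectation under $N(0,s_qI)$, where $s_q=1/(1-q\lambda)$. The region $|z|>\rho$ contributes $O(e^{-c\rho^2})=o(\delta^2)$ to the expectations below. Expanding the exponential on $|z|\le\rho$ and using $E_q[u]=0$ gives

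$$\log E_q[e^{q\Xi}]=\delta^2\big(qE_q[v]+\tfrac12q^2E_q[u^2]\big)+o(\delta^2).$$

Also $E_q[|z|^{2j}]=(2s_q)^jj!$ and $E_q[u^2]=\frac12(2s_q)^kk!$. Since

$$\log R^*(F)=2g(\lambda)+\log E_2[e^{2\Xi}]-2\log E_1[e^\Xi],$$

we obtain

$$\log R^*(F)=2g(\lambda)+\delta^2\,2^{k-1}k!\Big\{\frac{kg''}{2g'}(s_1^{k-1}-s_2^{k-1})+2s_2^k-s_1^k\Big\}+o(\delta^2).$$

Because $0<s_2<s_1$ and $g''/g'>0$, the term in braces is positive for large $k$. Fix such a $k$. Comparison with (A.2) proves the claim for all sufficiently small $\delta$. □

*Proof of Proposition 3.2.* For $(x,y)\in\mathbf R\times\mathbf R^n$, set

$$F(x,y)=\tfrac1{10}\sqrt n\,\sin(n^{-1/4}x)\,\chi(y),\qquad \chi(y)=1-e^{-|y|^2/(2n)}.$$

We have $0\le\chi\le1$, $|\nabla\chi|\le n^{-1/2}$, and $\|\nabla^2\chi\|\le n^{-1/2}$. Each of the four blocks of the Hessian of $F$ therefore has norm at most $1/10$, so $\|H\|\le1/5$. Theorem 2.1(ii) gives $R^*(F_\epsilon)\le e^{1/30}<1.034$. The function $F-\frac14|z|^2$ is concave and $\nabla F(0)=0$, so $\mu=0$ and (1.1) holds.

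Let $Y$ be standard normal in $\mathbf R^n$. The probability that $\chi(Y)$ differs from $1-e^{-1/2}$ by more than any fixed amount is exponentially small in $n$, whereas $|F|\le\sqrt n/10$. Laplace's method in the variable $t=n^{-1/4}x$ therefore gives, for $q=1,2$,

$$n^{-1/2}\log E[e^{qF}]\to h(qa),\qquad h(a)=\max_t\{a\sin t-\tfrac12t^2\},$$

where $a=(1-e^{-1/2})/10$. A maximizer $t_a$ in $h(a)$ is nonzero, and substituting it into $h(2a)$ gives $h(2a)\ge2h(a)+\frac12t_a^2$. Hence $n^{-1/2}\log R(F,0)$ has a positive limit. □
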